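# Peer Effects with an Unknown Sampling Rate: Limits to Identification and Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the group interactions model when individuals are sampled independently at an unknown rate, group sizes are unobserved, and the covariate is i.i.d. and independent of group size. Rose and Yu identify peer effects by excluding groups of size one, and argue that such a restriction is necessary. We show that it usually is not. Under the standard non-degeneracy conditions, with incomplete sampling and unbounded group sizes, identification from the reduced form fails exactly for weighted Poisson and weighted negative binomial size distributions. With bounded sizes it can fail only in an explicit hypergeometric family.

We then exclude groups of size one and ask how accurately peer effects can be estimated. Suppose that the size probabilities are $O(t^m)$ for some $t<1$, the sampling rate is at least $\rho_0$, and compactness and moment bounds hold. The minimax error from $G$ groups is $G^{-\nu/2}$, up to a logarithmic factor, for an explicit exponent $\nu$. We have $\nu<1$ exactly when $\rho_0<t/(1+t)$. The root-$G$ rate returns if the sampling rate is known, or if the endogenous effect is known to be zero.

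**Key words:** Peer effects, missing data, binomial thinning, minimax lower bounds

## 1. Introduction

A survey of individuals may record who belongs to the same group without recording how large the groups are. Rose and Yu (2021, Proposition 1) show that such data can identify peer effects even when the sampling rate is unknown. They suppose that group sizes are bounded and at least two. They recover the sampling rate from the observed group counts, undo the sampling, and then use variation in group size. This paper asks two questions about how far that result can be taken.

The first is whether groups of size one must be excluded. Many workplaces, households and dormitory rooms contain one person. Rose and Yu (Section 4.1) argue that the sample could then always be the entire population, so that a restriction on the minimum size is necessary. This is true of the counts, but the outcomes usually rule that possibility out. We derive a recursion linking the within-group slopes at consecutive observed sizes, and determine when it fails to reveal the sampling rate. Our condition is necessary and sufficient when sizes are unbounded and sampling is incomplete. It is sufficient when sizes are bounded.

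The second is how much precision is available when groups of size one are excluded. We construct two populations without such groups whose peer effects differ by far more than $G^{-1/2}$, but whose samples of $G$ groups cannot reliably be told apart. The construction works below a critical sampling rate determined by the tail of the size distribution. On a compact class with geometric tails, a minimum distance estimator attains the resulting lower bound up to a logarithmic factor.

The loss can be large. With tail ratio $0.9$ and a 5% sample, the minimax rate is about $G^{-0.058}$. This is a worst case: the same estimator converges at rate $G^{-1/2}$ at each fixed structure outside the exceptional families. Throughout, we suppose that sampling is independent and that the covariate is i.i.d. and independent of group size.

### 1.1. Related literature

Identification through group size variation is due to Lee (2007), Davezies et al. (2009) and Bramoullé et al. (2009). Davezies et al. allow missing members when the true size is known. Work on partially observed networks, such as Boucher and Houndetoungan (2025), typically requires outcomes and covariates for every member. The closest paper is Rose and Yu (2021), whose model and notion of identification we use. They give no bounds on rates. Hayes and Levin (2024) find that identified peer effects can be hard to estimate for a different reason, namely growing degrees in an observed network.

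Our recursion applies the empirical Bayes identity of Good (1953) and Robbins (1956). The exceptional weights satisfy the difference equations studied by Katz (1965) and Kemp (1968). Korwar (1975) and Patil and Ratnaparkhi (1977) characterize related count distributions through linear regressions. Here the regression is of a reciprocal of the true count, and is itself linear fractional.

The complex-analytic method for inverting binomial sampling comes from population recovery (Moitra and Saks, 2013; De et al., 2017; Polyanskiy et al., 2017). Polyanskiy et al. perturb a geometric distribution, and obtain the exponent $\min\{1,\rho/(1-\rho)\}$ for a *known* sampling rate $\rho$. We borrow these ideas. Their lower bound does not transfer to peer effects, which we show are root-$G$ estimable when $\rho$ is known. Our construction must also conceal a change in $\rho$ from the outcomes, which is the role of the exceptional families.

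## 2. Model

Groups are i.i.d. A group has size $M\geq1$, with $q_m=\mathbb P[M=m]$. If $M\geq2$, its members' outcomes satisfy

$$y_i=\alpha+\frac{\beta}{M-1}\sum_{j\neq i}y_j+\frac{\delta}{M-1}\sum_{j\neq i}x_j+\gamma x_i+\epsilon_i.\tag{2.1}$$

The group effect $\alpha$ is unrestricted, as are the outcomes in groups of size one. Let $s_i$ indicate that $i$ is sampled, and let $N=\sum_i s_i$.

**Assumption 1 (Unknown sampling rate).** *The $x_i$ are i.i.d. with unit variance and independent of $M$. Given $(M,\mathbf x)$, the $s_i$ are independent Bernoulli$(\rho)$ variables, with $\rho\in(0,1]$. Moreover $\mathbb E[\epsilon_i\mid\alpha,M,\mathbf x,\mathbf s]=0$. The data are the values $(y_i,x_i)$ of the sampled members of $G$ independent groups, each drawn conditionally on $N\geq1$.*

Rose and Yu state their sampling assumption in terms of zero covariances. Their proof uses the binomial law of $N$ given $M$, which independence ensures.

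**Assumption 2 (Non-degeneracy).** *$|\beta|<1$, $\kappa\triangleq\delta+\beta\gamma\neq0$, and $q_m>0$ for at least three values $m\geq2$.*

Let a bar denote the deviation from the mean of the sampled members. Equation (2.1) gives

$$\overline y_i=\pi(M)\overline x_i+\frac{M-1}{M-1+\beta}\,\overline\epsilon_i,\qquad \pi(m)\triangleq\gamma-\frac{\kappa}{m-1+\beta}.\tag{2.2}$$

A *structure* is a list $\sigma=(\gamma,\beta,\delta,\rho,q)$ satisfying Assumption 2. Its *reduced form* consists of the count probabilities and the within-group slopes,

$$p_n=\mathbb P[N=n\mid N\geq1],\qquad \varphi_n=\mathbb E[\pi(M)\mid N=n]\quad(n\geq2,\ p_n>0).$$

We write $f_n=p_n\varphi_n$, with $f_n=0$ where $\varphi_n$ is undefined. As in Rose and Yu, a parameter is identified if all structures with the given reduced form agree on its value.

## 3. Samples that Resemble Populations

Two examples show what can go wrong when groups of size one are allowed. In both, $\beta=0$ and $\rho<1$. Both calculations use

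$$\frac1m\binom mn=\frac1n\binom{m-1}{n-1},\qquad \frac1{m(m-1)}\binom mn=\frac1{n(n-1)}\binom{m-2}{n-2}.$$

**Example 1 - Unbounded sizes.** Let $q_m\propto t^m/m$ for $m\geq2$, with $0<t<1$. Summing the negative binomial series gives

$$\varphi_n=\gamma-\frac{\delta(1-t+t\rho)}{n-1}.$$

The sample has the reduced form of a fully observed population with size distribution $p$ and contextual effect $\delta(1-t+t\rho)$.

**Example 2 - Bounded sizes.** Let $q_m\propto(1-\rho)^{-m}/m$ for $2\leq m\leq\overline m$, with $\overline m\geq4$. Summing the binomial coefficients gives

$$\varphi_n=\Big(\gamma-\frac{\delta}{\overline m}\Big)-\frac{\delta/\overline m}{n-1}.$$

The sample again resembles a fully observed population. This time even the own effect $\gamma$ is different.

In both examples the slopes retain the functional form of $\pi$ after sampling. We show next that this is rare.

## 4. Identification

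Put $\theta=(1-\rho)/\rho$ and $b_n=\gamma p_n-f_n$. We show in the appendix that

$$\kappa p_n=(n-1+\beta)\,b_n+\theta(n+1)\,b_{n+1},\qquad n\geq2.\tag{4.1}$$

The size distribution does not appear. Each observed size therefore supplies an equation in just four unknowns, $(\gamma,\beta,\kappa,\theta)$. If $\beta=0$ and $q_1=0$, then (4.1) also holds at $n=1$.

Whether these equations suffice depends on the weights $w_m\triangleq q_m/(m-1+\beta)$, $m\geq2$.

**Definition.** *A structure with unbounded support is **exceptional** if there are constants $A,B$ such that*

$$(m+1)w_{m+1}=(Am+B)w_m\quad\text{for all }m\geq2.\tag{4.2}$$

*A structure with bounded support is **exceptional** if the following five sequences, indexed by $m\geq2$, are linearly dependent:*

$$w_m,\quad mw_m,\quad m^2w_m,\quad (m+1)w_{m+1},\quad m(m+1)w_{m+1}.$$

With unbounded support, (4.2) forces $w_m>0$ and $Am+B>0$ for all $m\geq2$. Its solutions on $m\geq2$ are

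$$q_m\propto(m-1+\beta)\frac{B^m}{m!}\qquad\text{and}\qquad q_m\propto(m-1+\beta)\frac{\Gamma(m+B/A)}{m!}A^m.$$

These are weighted Poisson and weighted (extended) negative binomial laws, with $q_1$ free. With bounded support, the condition is a hypergeometric difference equation.

**Proposition 1.** *Let Assumptions 1 and 2 hold, with no restriction on $q_1$.*

1. *If the structure is not exceptional, then $(\gamma,\beta,\delta)$, $\rho$ and $q$ are point identified.*
2. *If the support of $q$ is unbounded, then $\gamma$ is point identified. If in addition $\rho<1$ and the structure is exceptional, a continuum of values of $(\beta,\delta)$ is compatible with the reduced form.*

For each $\beta$ and each $\overline m\geq6$, the exceptional distributions on $\{1,\dots,\overline m\}$ have Lebesgue measure zero. To see this, put $h_m=(m+1)w_{m+1}/w_m$ and consider the determinant with rows $(1,m,m^2,h_m,mh_m)$, $m=2,\dots,6$. It is a polynomial in $h$, and it is nonzero at $h=(1,1,0,0,0)$. Hence it does not vanish identically, even when $h_6=0$.

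Example 2 shows that bounded exceptions do occur, although we do not claim that every bounded exceptional structure is unidentified. Every structure with $\overline m\leq5$ is exceptional. For the very small groups in Rose and Yu's room-mate design, one should therefore continue to use their result.

## 5. Estimation

Fix $t,\rho_0\in(0,1)$ and $K>1$.

**Assumption 3 (Bounds).** *The structure satisfies*

$$\rho\geq\rho_0,\quad q_m\leq Kt^m\ \ \forall m,\quad q_2,q_3,q_4\geq\tfrac1K,\quad|\gamma|\leq K,\quad\tfrac1K\leq|\kappa|\leq K,\quad|\beta|\leq1-\tfrac1K.$$

*In addition, $|x_i|\leq K$ and $\mathbb E[\epsilon_i^2\mid M,\mathbf x,\mathbf s]\leq K$.*

These structures form a compact set $\Sigma$, using the $\ell^1$ topology for $q$. Sampling changes the tail ratio from $t$ to

$$\tau(\rho)\triangleq\frac{t\rho}{1-t+t\rho}.$$

For each group let $W=(N-1)^{-1}\sum_i\overline x_i\overline y_i$, with $W=0$ if $N=1$. Let $\widehat p_n$ and $\widehat f_n$ be the sample means of $\mathbf 1(N=n)$ and $W\mathbf 1(N=n)$. By (2.2), these are unbiased for $p_n$ and $f_n$. Our estimator $\widehat\sigma$ minimizes

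$$\Delta(\sigma)=\sup_{n\geq1}\frac{|\widehat p_n-p_n(\sigma)|+|\widehat f_n-f_n(\sigma)|}{n^2\,\tau(\rho)^{n/2}}$$

over a closed set $\Sigma_0\subseteq\Sigma$ containing the truth. The criterion is continuous, so a measurable minimizer exists. The estimator uses $(t,\rho_0,K)$, and its purpose is to establish which rates are attainable.

### 5.1. The minimax rate

Let $\mathcal P$ comprise all data generating processes satisfying Assumptions 1-3 and $q_1=0$. Let $\mathcal P_b\subset\mathcal P$ comprise those with bounded group sizes. Every member of $\mathcal P_b$ satisfies Rose and Yu's identification conditions. Define

$$\nu=\min\left\{1,\ \frac{\operatorname{arcosh}\left(\frac{1+t}{2}+\frac{1-t}{2t(1-\rho_0)}\right)}{\operatorname{arcosh}\left(\frac{1+t}{2\sqrt{\tau(\rho_0)}}\right)}\right\}.\tag{5.1}$$

**Proposition 2.** *We have $\nu<1$ if and only if $\rho_0<t/(1+t)$. Let $K$ be sufficiently large given $t$. There are constants $c_1,C>0$, depending only on $(t,\rho_0,K)$, such that the following hold for all large $G$.*

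1. *Every estimator of $\beta$ based on the full observed data satisfies*
$$\sup_{\mathcal P_b}\mathbb E|\widehat\beta-\beta|\geq c_1G^{-\nu/2}.$$
*The same holds for $\delta$. Both bounds remain valid if the supremum is restricted to processes with $M\leq C\log G$.*

2. *With $\Sigma_0=\{\sigma\in\Sigma:q_1=0\}$, the minimum distance estimator satisfies*
$$\sup_{\mathcal P}\mathbb E\big\|(\widehat\gamma,\widehat\beta,\widehat\delta)-(\gamma,\beta,\delta)\big\|\leq CG^{-\nu/2}(\log G)^9.$$
*The logarithm can be omitted if $\rho_0>t/(1+t)$.*

Table 1 evaluates the exponent. As $t\to1$, a Taylor expansion of (5.1) gives $\min\{1,\rho_0/(1-\rho_0)\}$, which is the population recovery exponent.

**Table 1: The exponent $\nu$**

| | $\rho_0=0.05$ | $\rho_0=0.1$ | $\rho_0=0.3$ | $\rho_0=0.5$ |
|---|---|---|---|---|
| $t=0.5$ | 0.38 | 0.49 | 0.92 | 1 |
| $t=0.9$ | 0.12 | 0.18 | 0.52 | 1 |
| $t\to1$ | 0.05 | 0.11 | 0.43 | 1 |

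Assumption 3 keeps $\kappa$ and the probabilities of sizes two, three and four away from zero, so the slow rate has a different source. Sampling an exceptional population at a rate just below one produces another valid population, with different peer effects and a few groups of size one. Only these groups violate the restriction $q_1=0$. When the survey's sampling rate is low, an oscillating change in the frequencies of large groups can imitate their contribution to the data.

Knowing that sizes are bounded is thus very different from knowing the bound. A fixed, known bound allows $t$ to be taken arbitrarily small by enlarging $K$, and result 2 then gives the root-$G$ rate.

### 5.2. Recovering the parametric rate

**Proposition 3.** *Let Assumptions 1-3 hold, for any $t,\rho_0\in(0,1)$. The minimum distance estimator satisfies $\mathbb E\|(\widehat\gamma,\widehat\beta,\widehat\delta)-(\gamma,\beta,\delta)\|\leq CG^{-1/2}$ in each of the following cases.*

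1. *The true structure is not exceptional. Here $\Sigma_0=\Sigma$ is allowed, and $C$ may depend on the true structure.*
2. *$\Sigma_0$ fixes $\rho$ at its true value.*
3. *$\Sigma_0$ correctly imposes $\beta=0$ and $q_1=0$.*

*In cases 2 and 3, $C$ is uniform over $\Sigma_0$.*

The slow rate in Proposition 2 therefore requires both an unknown sampling rate and a possible endogenous effect. Case 3 corresponds to the contextual-effects specification that Rose and Yu use for lawyers. There, the extra equation at $n=1$ in (4.1) supplies the missing information.

## 6. Conclusion

Under independent sampling with an i.i.d. covariate, outcomes usually reveal the sampling rate, so excluding groups of size one is usually unnecessary. Near certain exceptional distributions, that exclusion restores identification but can leave very little precision. Knowing the sampling rate removes the problem.

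Our negative results concern the mean restrictions in (2.1). The lower bound uses diffuse group effects and errors that are correlated within groups, both of which the model permits. Restrictions on error variances, as in Lee (2007), may supply more information. We have not determined the exact logarithmic factor in Proposition 2.

## Appendix

### Thinning identities

For an absolutely summable sequence $v$ and $r\in(0,1]$, define

$$(T_rv)_n=\sum_{m\geq n}\binom mn r^n(1-r)^{m-n}v_m,\qquad (Jv)_m=mv_m,\qquad (Dv)_m=(m+1)v_{m+1}.$$

Unspecified entries are zero, and $q\pi$ denotes $(q_m\pi(m))_{m\geq2}$. If $v$ has generating function $V(z)$, then $T_rv$ has generating function $V(1-r+rz)$. Hence $T_rT_{r'}=T_{rr'}$.

The entries of $T_rv$ with index at least $j$ depend only on the entries of $v$ with index at least $j$. They also determine those entries: if they all vanish, then $V^{(j)}$ vanishes on an open subset of the unit disc. We refer to this as *injectivity*.

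When $Jv$ is absolutely summable, differentiating the generating function gives

$$DT_rv=rT_rDv,\qquad T_rJv=\Big(J+\frac{1-r}{r}D\Big)T_rv,\qquad JT_rv=T_r\big(J-(1-r)D\big)v.\tag{A.1}$$

Let $Z=\mathbb P[N\geq1]\in[\rho,1]$. Then $p=T_\rho q/Z$ on $n\geq1$, while $f=T_\rho(q\pi)/Z$ and $b=\kappa T_\rho w/Z$ on $n\geq2$. Applying (A.1) to $q=(J-1+\beta)w$, which holds on $m\geq2$, proves (4.1). If $\beta=0$ and $q_1=0$, that identity also holds at $m=1$ and the coefficient on $b_1$ is zero. So (4.1) extends to $n=1$.

We also use the elementary facts

$$\big(T_r(t^m)_{m\geq0}\big)_n=\frac{\tau(r)^n}{1-t+tr},\qquad \tau(r)\leq t,\qquad\|T_rv-v\|_1\leq2(1-r)\|Jv\|_1.\tag{A.2}$$

### Proof of Proposition 1

Let $\sigma$ and $\sigma'$ have the same reduced form, labelled so that $r=\rho/\rho'\leq1$. We show that either they coincide or both are exceptional. Put $u=T_rq$, $v=T_rw$ and $c=Z'/Z$. Injectivity of $T_{\rho'}$ gives

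$$q'_m=cu_m\ \ (m\geq1),\qquad u_m\pi'(m)=\gamma u_m-\kappa v_m\ \ (m\geq2).\tag{A.3}$$

If $r=1$, then $q=q'$, and the nonconstant linear fractional functions $\pi,\pi'$ agree at three points. Hence $\sigma=\sigma'$.

Suppose that $r<1$. The two supports have the same supremum $\overline m\leq\infty$, and $u_m,v_m>0$ for $2\leq m\leq\overline m$. Write $d=\gamma-\gamma'$ and $\vartheta=(1-r)/r$. For $m\geq2$, (A.3) and (A.1) give

$$\kappa v_m=\Big(d+\frac{\kappa'}{m-1+\beta'}\Big)u_m,\qquad u_m=(m-1+\beta)v_m+\vartheta(Dv)_m.\tag{A.4}$$

*Case $d=0$.* The first equation gives $u_m=(\kappa/\kappa')(m-1+\beta')v_m$, so $w'$ is proportional to $v$ on $m\geq2$. The second then gives $Dv=(AJ+B)v$ there, for some $A,B$. Thus $\sigma'$ is exceptional. By (A.1) and injectivity,

$$\big(r+(1-r)A\big)Dw=(AJ+B)w\quad\text{on }m\geq2.$$

If the coefficient on the left were zero, then $A\neq0$ and $w$ would have at most one nonzero entry. This contradicts Assumption 2, so $\sigma$ is exceptional too.

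*Case $d\neq0$.* The second equation in (A.4) gives $v_m/u_m\leq1/(m-1+\beta)$. If $\overline m=\infty$, letting $m\to\infty$ in the first gives $d=0$. So $\overline m<\infty$. This also proves that $\gamma$ is identified when the support is unbounded.

Put $\ell=\beta'-1+\kappa'/d$. The first equation becomes $\kappa(m-1+\beta')v_m=d(m+\ell)u_m$. Hence $v_m$ is a nonzero constant times $(m+\ell)w'_m$, and $m+\ell\neq0$ for $2\leq m\leq\overline m$. Multiplying the second equation by $m+\ell$ gives

$$\vartheta(J+\ell)Dv+Q(J)v=0\quad\text{on }m\geq2,\tag{A.5}$$

where

$$Q(m)=(m+\ell)(m-1+\beta)-\frac\kappa d(m-1+\beta')\triangleq m^2+e_1m+e_0.$$

Substituting for $v$ and cancelling $m+\ell$ gives $\vartheta(J+\ell+1)Dw'+Q(J)w'=0$ for $2\leq m\leq\overline m$. This is trivial for larger $m$, so $\sigma'$ is exceptional.

To treat $\sigma$, put $E=(1-r)D$ and $L=J-E$. By (A.1) and injectivity, (A.5) implies $[(L+\ell)E+Q(L)]w=0$ on $m\geq2$. Since $LE+L^2=LJ=J^2-(J+1)E$, this reads

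$$Q(J)w=(1-r)(J+1+e_1-\ell)Dw.$$

So $\sigma$ is exceptional, which completes the proof of result 1.

*Non-identification.* Let the support be unbounded, let (4.2) hold, and let $\rho<1$. Take $r\in(\rho,1)$ close to one, define $u,v$ as above, and put $\lambda=1-(1-r)A>0$. Applying $T_r$ to (4.2) gives $\lambda Dv=r(AJ+B)v$ on $m\geq2$. Define

$$\gamma'=\gamma,\qquad\beta'=1-\lambda(1-\beta)+(1-r)B,\qquad\kappa'=\lambda\kappa,\qquad\rho'=\rho/r.\tag{A.6}$$

The second equation in (A.4), which follows from (A.1) alone, gives $u_m=(m-1+\beta')v_m/\lambda$. Therefore

$$u_m\pi'(m)=\gamma u_m-\kappa v_m=\big(T_r(q\pi)\big)_m,\qquad m\geq2.\tag{A.7}$$

Take $q'\propto u$ on $m\geq1$. For $r$ close to one this is a structure, and it has the same reduced form as $\sigma$. Since $(A,B)\neq(0,0)$, different values of $r$ give different $(\beta',\kappa')$, and hence different $(\beta',\delta')$. ∎

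### Proof of Proposition 2

Constants $C$ depend only on $(t,\rho_0,K)$ and may change between lines.

**Step 1: Geometry.** The map $z\mapsto t(1-\rho+\rho z)$ takes the disc $|z|<\tau(\rho)^{-1/2}$ onto the disc $\mathcal D(\rho)$ with centre $c=t(1-\rho)$ and radius $\varrho=\sqrt{(t-c)(1-c)}$. As $\rho$ increases, the centre moves at speed $t$. By the arithmetic-geometric mean inequality, the radius grows at speed at least $t$. The discs are therefore nested, and all lie in $\mathcal D(1)=\{|\zeta|<\sqrt t\}$.

At $\rho=\rho_0$, put $\chi_\pm=\operatorname{artanh}(c\pm\varrho)$ and

$$a=\tanh\frac{\chi_++\chi_-}{2},\qquad R=\tanh\frac{\chi_+-\chi_-}{2},\qquad H(\zeta)=\frac{\zeta-a}{1-a\zeta}.$$

Then $a,R\in(0,1)$, $H$ preserves the unit disc, and $H(c\pm\varrho)=\pm R$. As $H$ has real coefficients, it maps $\mathcal D(\rho_0)$ onto the disc of radius $R$ about zero. The addition formula for $\tanh$ gives

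$$a+\frac1a=\frac{1+c^2-\varrho^2}{c}=1+t+\frac{1-t}{c},\qquad R+\frac1R=\frac{1-c^2+\varrho^2}{\varrho}=\frac{1+t}{\sqrt{\tau(\rho_0)}}.$$

Thus $\nu=\min\{1,\log a/\log R\}$. Finally, $a-R$ has the sign of $\chi_-$, hence of $c^2-\varrho^2=t\,[t-(1+t)\rho_0]$. This proves the first assertion.

**Step 2: Inverting the sampling.** For $0<\eta\leq1/2$, put $\omega(\eta)=\eta$ if $a<R$, and $\omega(\eta)=\eta^\nu\log^9(1/\eta)$ otherwise.

*Claim. Let $j\in\{1,2\}$ and $\rho\geq\rho_0$. Suppose that $|v_m|\leq Ct^m$ and $|(T_\rho v)_n|\leq\eta n^2\tau(\rho)^{n/2}$ for all $m,n\geq j$. Then $|v_m|\leq C\omega(\eta)$ for $j\leq m\leq4$.*

Let $F(\zeta)=V^{(j)}(\zeta/t)$. The first hypothesis gives $|F(\zeta)|\leq C(1-|\zeta|)^{-3}$ on the unit disc. We also have

$$\rho^jF\big(t(1-\rho+\rho z)\big)=\sum_{n\geq j}\frac{n!}{(n-j)!}(T_\rho v)_nz^{n-j}.$$

The second hypothesis and the nesting of the discs therefore give $|F(\zeta)|\leq C\eta\operatorname{dist}(\zeta,\partial\mathcal D(\rho_0))^{-5}$ on $\mathcal D(\rho_0)$.

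Write $g=F\circ H^{-1}=\sum_kg_kz^k$. Since $H$ is Lipschitz on the closed unit disc, $|g(z)|\leq C(1-|z|)^{-5}$ for $|z|<1$, and $|g(z)|\leq C\eta(R-|z|)^{-5}$ for $|z|<R$. Cauchy's estimate at radii $\frac{k+1}{k+2}$ and $R\frac{k+1}{k+2}$ gives

$$|g_k|\leq C(k+1)^5\min\{1,\eta R^{-k}\}.$$

As $H(0)=-a$, the derivatives of $F=g\circ H$ at zero of orders zero to three are bounded by

$$C\sum_{k\geq0}(k+1)^8a^k\min\{1,\eta R^{-k}\}.$$

If $a<R$, this is at most $C\eta$. Otherwise $a=R^\nu$, and we split the sum at $k_0=\log\eta/\log R$. Each term with $k\leq k_0$ is at most $(k+1)^8\eta^\nu$. The remaining terms sum to at most $C(k_0+1)^8\eta^\nu$. This proves the claim.

**Step 3: Upper bound.** Take $\sigma,\sigma'\in\Sigma$ with $q_1=q_1'=0$ and $r=\rho/\rho'\leq1$. Suppose that

$$|p_n-p_n'|+|f_n-f_n'|\leq\eta n^2\tau(\rho')^{n/2}\quad\text{for all }n\geq1.\tag{A.8}$$

Apply the claim at rate $\rho'$ to $T_rq/Z-q'/Z'$ with $j=1$, and to $T_r(q\pi)/Z-q'\pi'/Z'$ with $j=2$. The tail hypothesis follows from (A.2).

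The first sequence has entry $(T_rq)_1/Z\geq2q_2r(1-r)$ at $m=1$. Since $r\geq\rho_0$, this gives $1-r\leq C\omega(\eta)$. Using (A.2) again,

$$\Big|\frac{q_m}{Z}-\frac{q_m'}{Z'}\Big|+\Big|\frac{q_m\pi(m)}{Z}-\frac{q_m'\pi'(m)}{Z'}\Big|\leq C\omega(\eta),\qquad m=2,3,4.$$

These probabilities are bounded below, so $|\pi(m)-\pi'(m)|\leq C\omega(\eta)$ for $m=2,3,4$. The identities

$$\pi(3)-\pi(2)=\frac{\kappa}{(1+\beta)(2+\beta)},\qquad\frac{\pi(4)-\pi(3)}{\pi(3)-\pi(2)}=\frac{1+\beta}{3+\beta}$$

show that $(\gamma,\beta,\delta)$ is a Lipschitz function of these three slopes on $\Sigma$. Hence

$$|\rho-\rho'|+\|(\gamma,\beta,\delta)-(\gamma',\beta',\delta')\|\leq C\omega(\eta).\tag{A.9}$$

Now let $\sigma$ be the true structure. Assumption 3 and (2.2) give $\mathbb E[W^2\mid M,\mathbf s]\leq C$, and (A.2) gives $p_n\leq C\tau(\rho)^n$. The variances of $\widehat p_n$ and $\widehat f_n$ are thus at most $C\tau(\rho)^n/G$. Bounding the supremum by a sum gives

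$$\mathbb E\Delta(\sigma)\leq CG^{-1/2}.\tag{A.10}$$

This bound does not use $q_1=0$.

Since $\Delta(\widehat\sigma)\leq\Delta(\sigma)$ and $\tau$ is increasing, the pair $\sigma,\widehat\sigma$, ordered by sampling rate, satisfies (A.8) with $\eta=2\Delta(\sigma)+G^{-1/2}$. If $\eta\leq1/2$, apply (A.9) and $\log(1/\eta)\leq\log G$. Otherwise the error is at most $C\eta^\nu$ by compactness. Jensen's inequality and (A.10) prove result 2.

**Step 4: A process for each structure.** Consider a structure with $q_1=0$ and $|\pi(m)|\leq2$ for all $m\geq2$. Draw $S\in\{-4,4\}$ with $\mathbb E[S\mid M]=\pi(M)$. Independently draw uniform signs $x_i$, standard normal variables $\xi_i$, the sampling indicators, and $U\sim\mathcal N(0,G^4)$. Set

$$y_i=U+Sx_i+\xi_i.$$

Put $e_i=(S-\pi(M))x_i+\xi_i$. Since $(M-1)(\pi(M)-\gamma)+\beta\pi(M)+\delta=0$, equation (2.1) holds with

$$\alpha=(1-\beta)U-\frac{\beta\pi(M)+\delta}{M-1}\sum_jx_j,\qquad\epsilon_i=e_i-\frac{\beta}{M-1}\sum_{j\neq i}e_j.$$

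Given $(U,M,\mathbf x,\mathbf s)$, the error has mean zero and second moment at most $68$. So Assumption 1 holds, as do the moment bounds in Assumption 3 for large $K$.

Given $(N,S)$, the law of an observed group does not depend on the structure. When $N=1$, replacing $S$ by zero changes that law by at most $4/G^2$ in total variation. Up to an additive $8/G$, the total variation distance between two samples is therefore bounded by that between the corresponding samples of $(N,S\mathbf 1(N\geq2))$. This variable has cell probabilities proportional to

$$(T_\rho q)_1\qquad\text{and}\qquad\tfrac12(T_\rho q)_n\pm\tfrac18\big(T_\rho(q\pi)\big)_n,\quad n\geq2.\tag{A.11}$$

**Step 5: Two structures.** We work with unnormalized size probabilities, and write $\tau=\tau(\rho_0)$. Start from

$$\rho=\rho_0,\quad\gamma=\kappa=1,\quad\beta=\delta=\tfrac12,\quad w_m=\frac{t^m}{m},\quad q_m=\big(m-\tfrac12\big)w_m\quad(m\geq2),$$

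with $q_1=0$. Then $\frac34t^m\leq q_m\leq t^m$ for $m\geq2$, and (4.2) holds with $(A,B)=(t,0)$.

Suppose that $a>R$. For a small constant $c_0>0$, set

$$k=\Big\lceil\frac{\log G}{2\log(1/R)}\Big\rceil,\qquad r=1-c_0a^k.$$

Then $R^{2k}\leq1/G$, $r\to1$, and $1-r\geq c_0aG^{-\nu/2}$.

Let $u=T_rq$. The first structure, $\sigma'$, has size weights $u_m$ for $m\geq2$, no groups of size one, and the parameters in (A.6). In particular,

$$\beta'=\tfrac12+\tfrac12t(1-r),\qquad\delta'=\tfrac12-\tfrac32t(1-r).\tag{A.12}$$

Let $q^*$ equal $q$, except that $q^*_1=-u_1/r$. Then $T_rq^*$ equals the size weights of $\sigma'$ on $m\geq1$. By (A.7), the cells (A.11) of $\sigma'$ are exactly those computed from $(\rho_0,q^*,\pi)$. Note that

$$0\leq u_1=\sum_{m\geq2}mq_mr(1-r)^{m-1}\leq C(1-r).$$

The second structure repairs the negative entry of $q^*$. Define

$$\sum_{m\geq0}\widetilde w_mz^m=\frac{\mu}{k}H(tz)^k,\qquad\widetilde q_m=\big(m-\tfrac12\big)\widetilde w_m.$$

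We have $\widetilde q_1=\frac12\mu t(1-a^2)(-a)^{k-1}$. The factor $\frac12$ is $\beta$, and this is where an endogenous effect is needed. Choose $\mu$ so that $\widetilde q_1=u_1/r$. Then $|\mu|\leq Cc_0$.

With $\zeta=tz$, the generating function of $\widetilde q$ is

$$\mu\Big(\zeta H'(\zeta)H(\zeta)^{k-1}-\frac{H(\zeta)^k}{2k}\Big).$$

It is bounded by $Cc_0$ on $|\zeta|=1$, so $|\widetilde q_m|\leq Cc_0t^m\leq t^m/4$ for small $c_0$. Hence $q^*+\widetilde q$ vanishes at $m=1$ and lies between $\frac12t^m$ and $\frac54t^m$ for $m\geq2$.

Let $\sigma''$ have these size weights, sampling rate $\rho_0$, and $(\gamma,\beta,\delta)=(1,\frac12,\frac12)$. By these bounds and (A.2), both normalized structures lie in $\Sigma$ for large $G$, provided $K$ is large given $t$. Both have slopes bounded by two.

**Step 6: Lower bound.** On $\partial\mathcal D(\rho_0)$ we have $|H|=R$. The generating functions of $T_{\rho_0}\widetilde q$ and $T_{\rho_0}\widetilde w$ are therefore bounded by $Cc_0R^k$ on $|z|=\tau^{-1/2}$. Parseval's identity gives

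$$\sum_{n\geq1}\frac{(T_{\rho_0}\widetilde q)_n^2+(T_{\rho_0}\widetilde w)_n^2}{\tau^n}\leq Cc_0^2R^{2k}\leq\frac{Cc_0^2}{G}.\tag{A.13}$$

Since $\widetilde q\pi=\widetilde q-\widetilde w$ on $m\geq2$, the cells of $\sigma'$ and $\sigma''$ at count $n$ differ by at most $|(T_{\rho_0}\widetilde q)_n|+|(T_{\rho_0}\widetilde w)_n|$. For $n\geq2$, each cell of $\sigma'$ is at least $\frac14(T_{\rho_0}q)_n\geq\frac3{16}\tau^n$. Its cell at $n=1$ is at least $2u_2\rho'(1-\rho')$, which is bounded away from zero.

By (A.13) and $(\sqrt x-\sqrt y)^2\leq(x-y)^2/x$, the squared Hellinger distance between the cell vectors is at most $Cc_0^2/G$. Their total masses are bounded below, so normalization changes only the constant. For $G$ independent observations, the total variation distance is then at most $Cc_0$.

Finally, condition both size distributions on $M\leq C\log G$. For a sufficiently large constant, this changes the law of one observed group by $O(G^{-2})$ in total variation. It leaves $(\gamma,\beta,\delta)$ unchanged and, for large $K$, places both processes in $\mathcal P_b$. With $c_0$ small, Step 4 shows that their full samples are at total variation distance at most $1/2$.

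Le Cam's two-point inequality now bounds the maximum absolute risk below by one quarter of the parameter difference. By (A.12), this is at least $c_1G^{-\nu/2}$ for both $\beta$ and $\delta$.

If instead $a\leq R$, then $\nu=1$. Compare the starting structure in Step 5 with the one obtained by adding $c_0G^{-1/2}$ to both $\beta$ and $\delta$, keeping $q$ and $\rho$ fixed. Every cell in (A.11) changes by a relative amount of at most $Cc_0G^{-1/2}$. The same truncation and two-point argument apply. ∎

### Proof of Proposition 3

Write $h=(\gamma,\beta,\kappa,\theta)$ and

$$d(\sigma,\sigma')=\sup_{n\geq1}n^{-2}\big(|p_n-p_n'|+|f_n-f_n'|\big).$$

We show that $\|h-h'\|\leq Cd(\sigma,\sigma')$ on $\Sigma_0$, with $\sigma$ fixed at the truth in case 1. The proposition then follows from $d(\sigma,\widehat\sigma)\leq2\Delta(\sigma)$ and (A.10).

Suppose not. Then there are pairs with $h_k\neq h_k'$ and $d(\sigma_k,\sigma_k')/\|h_k-h_k'\|\to0$. By compactness, we may suppose that the pairs converge and that $(h_k-h_k')/\|h_k-h_k'\|$ converges to a unit vector $(\dot\gamma,\dot\beta,\dot\kappa,\dot\theta)$.

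The two limiting structures have the same reduced form. They also have the same sampling rate: by Proposition 1 in case 1, by construction in case 2, and by (A.9) with $\eta\to0$ in case 3. By the case $r=1$ in the proof of Proposition 1, they equal a common structure $\sigma$.

For fixed $n$, subtract the two versions of (4.1), divide by $\|h_k-h_k'\|$, and take limits. The differences in $p$ and $f$ contribute nothing, leaving

$$\dot\kappa p_n-\dot\beta b_n-\dot\gamma\big[(n-1+\beta)p_n+\theta(n+1)p_{n+1}\big]=\dot\theta(n+1)b_{n+1},\qquad n\geq2.$$

By (A.1) and injectivity,

$$\big[\dot\kappa(m-1+\beta)-\kappa\dot\beta-\dot\gamma(m-1+\beta)^2\big]w_m=\dot\theta\kappa\rho\,(m+1)w_{m+1},\qquad m\geq2.\tag{A.14}$$

We show that $\dot\theta=0$ in each case.

In case 1, suppose that $\dot\theta\neq0$. With bounded support, (A.14) makes $\sigma$ exceptional. With unbounded support, it forces every $w_m$ to be positive, and $\dot\gamma\neq0$ would give $|w_{m+1}/w_m|\to\infty$. So $\dot\gamma=0$ and (4.2) holds. Either conclusion contradicts the hypothesis.

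In case 2, $\dot\theta=0$ by construction.

In case 3, $\dot\beta=0$ and (4.1) holds for $n\geq1$. The same argument extends (A.14) to $m=1$, where it reads $0=2\dot\theta\kappa\rho w_2$. Since $w_2>0$, we have $\dot\theta=0$.

The quadratic in (A.14) therefore vanishes at $m=2,3,4$. Since $\kappa\neq0$, this gives $\dot\gamma=\dot\kappa=\dot\beta=0$, contradicting the unit length of the limiting vector. ∎
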